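# OPTIMAL APPROXIMATION OF EFRON'S BOOTSTRAP BY RESAMPLES WITH A FIXED NUMBER OF DISTINCT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

The sequential and Poisson bootstraps keep exactly $m\approx(1-e^{-1})n$ distinct observations in every resample. We ask how closely any scheme with this property, drawn independently of the data, can reproduce Efron's bootstrap distribution. For $m=(1-e^{-1})n+O(\sqrt n)$ and resamples of size $n$, the smallest possible Kolmogorov distance is
$$\exp\{-(\tfrac14+o(1))(\log n)^2/\log\log n\}.$$
An explicit scheme attains this rate for smooth functions of means, when all moments are finite and Cramér's condition holds. No scheme does better for the mean of any population with a bounded density and all moments finite. A random resample size does not help once quadratic functions of the mean are included. Apart from threshold values, we also find the best worst-case exponent of $n$ when $m/n$ has another limit, and when a breakdown point is prescribed for the bootstrap variance of the median. Breakdown points below $\frac34-\frac3{2e}\approx0.198$ cost only an exponentially small error, and the best exponent drops from $1$ to $\frac12$ at breakdown point $\frac14$.

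*AMS subject classifications.* Primary 62G09; secondary 60F05, 62G35.

*Key words and phrases.* Sequential bootstrap, Poisson bootstrap, breakdown point, Bonferroni inequalities, Prouhet–Tarry–Escott problem.

## 1. Introduction.

The bootstrap of Efron (1979) draws $n$ times with replacement from a sample of size $n$. Singh (1981) proved that it improves on the normal approximation for the mean, and Babu and Singh (1983, 1984) treated smooth functions of means. Expansions of every order are given in Hall (1992). Hall and Mammen (1994) and Barbe and Bertail (1995) studied which other resampling weights retain second-order correctness.

The number of distinct observations in Efron's resample has mean about $pn$, where $p=1-e^{-1}$, and standard deviation of order $\sqrt n$. Rao, Pathak and Koltchinskii (1997) removed this fluctuation by sampling until a prescribed number $m$ of distinct observations is reached. Babu, Pathak and Rao (1999) introduced the Poisson bootstrap, which conditions independent Poisson weights on having $m$ nonzero values. For bounded $m-pn$ they proved it second-order correct, with error $O_p(n^{-1})$ for the mean. They also proposed robust variance estimation as a reason for fixing $m$. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) restricted the number of distinct observations while keeping the size $n$. This gives a consistent variance estimator for the median without the tail condition that Efron's estimator needs [Ghosh, Parr, Singh and Babu (1984)]. Empirical comparisons appear in Shoemaker and Pathak (2001) and Peng (2025). To our knowledge, the published results bring no scheme with fixed $m$ closer to Efron's bootstrap distribution than order $n^{-1}$, and give no lower bound valid for all such schemes.

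Our aim is to determine how much error is really forced by fixing $m$. It turns out to be smaller than every power of $n$, but far from exponentially small. Section 2 constructs a scheme that corrects the number of distinct observations in a multinomial resample without changing the first $k$ power sums of the weights. Section 3 shows, under the conditions stated in the abstract, that this scheme has the optimal rate whenever $m/n\to p$. The obstruction is that, in Efron's resample, the number of omitted observations is correlated with the number of coincident pairs of draws. A scheme with fixed $m$ cannot imitate this, and the failure shows in the moments of order about $k$ once $k!$ is of order $\sqrt n$. Section 4 treats other proportions and prescribed breakdown points.

Several ingredients are borrowed. Lists of integers with equal power sums are solutions of the Prouhet–Tarry–Escott problem [Borwein and Ingalls (1994)]. Matching moments while changing the support size is the basis of the lower bounds of Raskhodnikova, Ron, Shpilka and Smith (2009) and Wu and Yang (2019). Inclusion–exclusion bounds for occupancy, and the scale $\log n/\log\log n$, are familiar from hashing with limited independence [Aamand and Thorup (2018), Section 1.4]. Our comparison of distributions is a replacement argument of Lindeberg type; see Chatterjee (2006) for exchangeable variables and van Zwet (1982) for characteristic functions of permutation statistics.

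## 2. Resampling schemes.

A *scheme* is a random vector $W=(W_1,\dots,W_n)$ of nonnegative integers with sum $n$, independent of the data. The observation $X_i$ appears $W_i$ times in the resample. We call $W$ an *$m$-scheme* if it always has exactly $m$ positive entries. Efron's multinomial scheme is denoted by $M$. The *profile* of a vector $w$ is the sequence $n_j(w)=\#\{i:w_i=j\}$, $j\ge0$. Put $q_j=e^{-1}/j!$. Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $k$.

A *trade of order $k\ge1$ at level $s\ge0$* changes a profile by
$$n_{s+j}\longmapsto n_{s+j}\pm(-1)^j\binom{k+1}{j},\qquad 0\le j\le k+1,\tag{2.1}$$
with the same sign for all $j$. It replaces one block of $2^k$ weights by another. Since a difference of order $k+1$ annihilates polynomials of degree $k$, the two blocks have equal power sums of orders $1,\dots,k$. A trade at level $0$ changes the number of zeros by one. For $k=3$ it exchanges
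$$\{0,2,2,2,2,2,2,4\}\quad\text{and}\quad\{1,1,1,1,3,3,3,3\}.$$

### 2.1. The traded bootstrap.

Suppose $m/n\to p$, and let
$$\delta_n=|m/n-p|+n^{-1/2},\qquad \ell_n=\frac{\log(1/\delta_n)}{\log\log(1/\delta_n)}.\tag{2.2}$$
Put $\delta_n'=|m/n-p|+2n^{-1/2}\log n$, and let $k$ be the largest integer with $(k+1)!\,\delta_n'\le1/20$. Draw $M$ conditionally on
$$\mathcal E=\{|n_j(M)-nq_j|\le2\sqrt n\log n\ \text{ for }0\le j\le\log n\}.\tag{2.3}$$
Let $t=n-m-n_0(M)$. Make $|t|$ trades of order $k$ at level $0$, with the sign of $t$, and put the resulting weights in uniformly random order. We call this the *traded bootstrap*.

**THEOREM 2.1.** *Suppose $m/n\to p$. Then $k\sim\ell_n$ and, for large $n$, $P(\mathcal E^c)\le\exp(-\frac13\log^2n)$ and the traded bootstrap is a well-defined $m$-scheme. Every profile met in its construction has at least $n/4$ zeros and $n/4$ ones. Moreover, $n_0(W)/n$ and $n_1(W)/n$ tend to $e^{-1}$, uniformly over all outcomes.*

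PROOF. We have $\log(1/\delta_n')\sim\log(1/\delta_n)$, so Stirling's formula gives $k\sim\ell_n$. In particular $k=o(\log n)$. Changing one draw changes $n_j(M)$ by at most $2$, and $|En_j(M)-nq_j|\le1$ by Poisson approximation. The bounded differences inequality therefore gives $P(\mathcal E^c)\le2(1+\log n)\exp(-\frac12\log^2n)$.

On $\mathcal E$ we have $|t|\le n\delta_n'$. At every stage, and for $j\le k+1$, the number of entries equal to $j$ differs from $nq_j$ by at most
$$n\delta_n'\Big(1+\binom{k+1}{j}\Big)\le\frac{n}{10\,j!}.$$
That number is therefore at least $n/(4\,j!)$, and all the trades are possible. They preserve the sum of the weights and end with $n-m$ zeros. For $j=0,1$ the left side above is $o(n)$, because $(k+1)\delta_n'\le1/(20\,k!)$. □

### 2.2. Breakdown point.

Define
$$\operatorname{bp}(W)=\frac1n\min\Big\{|I|:\ P\Big(\sum_{i\in I}W_i\ge n/2\Big)>0\Big\}.$$
For an exchangeable scheme with $\operatorname{bp}(W)<\frac12$, this is the breakdown point of the bootstrap variance of the median (the midpoint of the two central values when $n$ is even). Indeed, outliers that always fill less than half of the resample cannot move its median outside the range of the other data. If fewer than $n/2$ outliers sometimes fill at least half, they also sometimes fill less than half, and then the variance is unbounded. For bootstrap quantiles, breakdown was studied by Singh (1998).

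The sum of the $h$ largest entries of a weight vector $w$ equals
$$\min_{u=0,1,2,\dots}\Big\{uh+\sum_i(w_i-u)_+\Big\},\tag{2.4}$$
and the minimum is attained when $u$ is the $h$th largest entry. Also
$$\sum_i(w_i-1)_+=n_0(w),\qquad\sum_i(w_i-2)_+=2n_0(w)+n_1(w)-n.\tag{2.5}$$

Taking $u=1$ shows that every $m$-scheme has $\operatorname{bp}(W)\ge m/n-\frac12$. For $m\sim pn$ this is the value $0.132$ given by Babu, Pathak and Rao (1999). The count requires resamples of size $n$. In the sequential and Poisson bootstraps the size is unbounded, one observation fills most of the resample with positive probability, and the breakdown point is in fact $1/n$.

Taking $u=2$ and using Theorem 2.1 shows that the traded bootstrap satisfies
$$\liminf_n\operatorname{bp}(W)\ge\beta_\infty:=\frac34-\frac{3}{2e}\approx0.198.$$

## 3. The optimal rate.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with distribution $F$ and mean $\mu$. Write $P^*$ and $E^*$ for probability and expectation given the data. Put
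$$\bar X_W=\frac1n\sum_iW_iX_i,\qquad S_W=\sqrt n(\bar X_W-\bar X_n)=\frac1{\sqrt n}\sum_i(W_i-1)X_i.$$
For a real Borel function $A$ on $\mathbb R^d\times\mathbb R^d$, let
$$\Delta_n(W;A)=\sup_x\big|P^*(\sqrt nA(\bar X_W,\bar X_n)\le x)-P^*(\sqrt nA(\bar X_M,\bar X_n)\le x)\big|.$$
When $d=1$ and $A(y,z)=y-z$, we write $\Delta_n(W)$. The upper and lower bounds use the following conditions, respectively.

**(U)** All moments of $F$ are finite, and $\limsup_{\|t\|\to\infty}|Ee^{it'X_1}|<1$. The function $A$ is continuously differentiable near $(\mu,\mu)$, and its gradient in the first argument is nonzero there.

**(L)** $d=1$, all moments of $F$ are finite, and $F$ has a density bounded by some constant $K$.

Condition (U) covers Studentized statistics in the usual way. Condition (L) implies (U) for $A(y,z)=y-z$. The main result is as follows.

**THEOREM 3.1.** *Suppose $m/n\to p$, and let $\varepsilon>0$.*

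(a) *Under* (U), *the traded bootstrap almost surely satisfies $\Delta_n(W;A)\le n^{-(1/2-\varepsilon)\ell_n}$ for all large $n$.*

(b) *Under* (L), *every sequence of $m$-schemes satisfies $P(\Delta_n(W)\ge n^{-(1/2+\varepsilon)\ell_n})\to1$.*

*If $m-pn=O(\sqrt n)$, then $n^{-\ell_n/2}=\exp\{-(\frac14+o(1))(\log n)^2/\log\log n\}$.*

REMARK 1. Since $\ell_n\to\infty$, any Edgeworth expansion of finite order that holds for Efron's bootstrap under (U) holds with the same terms for the traded bootstrap. However, $\ell_n$ grows very slowly, and we make no claim about moderate sample sizes.

REMARK 2. In (b) the scheme need not be exchangeable, and it may be designed with knowledge of $F$.

The proof rests on three propositions. Fix $0<\gamma<1/10$ and put $R=n^\gamma$.

**PROPOSITION 1.** *Assume* (U) *and fix $c_0>0$. There are events $\mathcal D_n$, determined by the data and with $P(\mathcal D_n^c)=O(n^{-a})$ for every $a$, such that the following holds for large $n$. Let $1\le k\le\log n$. Let $W$ be obtained by drawing $M$ conditionally on $\mathcal E$, making at most $T$ trades of order $k$ at levels at most $s$, and permuting uniformly at random. Suppose every profile that occurs has at least $c_0n$ zeros and $c_0n$ ones. Then on $\mathcal D_n$,*
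$$\Delta_n(W;A)\le TR^{2d}\big(C(s+k+1)2^kRn^{-1/2}\big)^{k+1}+\exp(-\tfrac14\log^2n).$$

For the lower bound take $d=1$. Given a scheme $W$, let
$$\mathcal G=\Big\{\sum_i(W_i-1)^2\le nR^4\Big\},\qquad\tilde E(\cdot)=E(\cdot\,1_{\mathcal G}).$$
For a multi-index $\alpha$, define
$$D_\alpha=\tilde E\prod_i(W_i-1)^{\alpha_i}-E\prod_i(M_i-1)^{\alpha_i}.$$
Then
$$\Pi_j:=E^*(S_W^j1_{\mathcal G})-E^*S_M^j=n^{-j/2}\sum_{|\alpha|=j}\binom j\alpha D_\alpha X_1^{\alpha_1}\cdots X_n^{\alpha_n}\tag{3.1}$$
is a polynomial in the data with nonrandom coefficients.

**PROPOSITION 2.** *Assume* (L). *For any sequence of schemes, with probability tending to one,*
$$|\Pi_j|\le6R^{3j}\Delta_n(W)+e^{-R/4},\qquad0\le j\le\log n.$$
*If $F$ has bounded support, then also $|E\Pi_j|\le6R^{3j}E\Delta_n(W)+e^{-R/4}$ for these $j$ and all large $n$.*

**PROPOSITION 3.** *There is an absolute constant $C_0$ with the following property for large $n$. If $W$ is an $m$-scheme, $1\le k\le\log n$ and $(k+1)!\,\delta_n\ge C_0$, then $|D_\alpha|>n^{-2}$ for some $\alpha$ with $|\alpha|\le k+5$ and at most three nonzero entries.*

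The proofs of the propositions are deferred to the Appendix.

PROOF OF THEOREM 3.1. For (a), Theorem 2.1 allows us to apply Proposition 1 with $s=0$, $T=n$ and $c_0=\frac14$. Since $k\to\infty$ and $k=o(\log n)$, we have $(k+1)2^k=n^{o(1)}$, and the bound is at most $n^{-(1/2-\gamma-o(1))k}$. By the Borel–Cantelli lemma, $\mathcal D_n$ almost surely holds for all large $n$. As $k\sim\ell_n$, it suffices to take $\gamma<\varepsilon$.

For (b), let $k$ now be the smallest positive integer with $(k+1)!\,\delta_n\ge C_0$. Again $k\sim\ell_n$. Take $\alpha$ from Proposition 3 and put $j=|\alpha|$. We claim that, with probability tending to one,
$$|\Pi_j|\ge n^{-j/2-2}(15R^4)^{-j}.\tag{3.2}$$

This is clear if $j=0$. Otherwise choose three indices that include the support of $\alpha$, and fix all the other observations. Then $\Pi_j$ is a polynomial of degree $j$ in three variables. Its monomial with exponent $\alpha$ has top degree, so its coefficient is still the one in (3.1), of modulus at least $n^{-j/2-2}$.

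By Bernstein's ellipse inequality and Cauchy's estimate, the coefficients of a polynomial of degree at most $j$ in one variable are at most $(1+\sqrt2)^j$ times its supremum on $[-1,1]$. Applying this in each variable gives
$$\sup_Q|\Pi_j|\ge15^{-j}n^{-j/2-2},\qquad Q=[-R,R]^3.$$
The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $\Pi$ of degree $j$, a convex body $Q\subset\mathbb R^3$ and a measurable set $H\subset Q$,
$$\sup_Q|\Pi|\le(12|Q|/|H|)^j\sup_H|\Pi|.$$
Hence the subset of $Q$ on which (3.2) fails has volume at most $12R^{-4}|Q|=96/R$. So (3.2) fails with probability at most $96K^3/R+3P(|X_1|>R)$, which proves the claim.

Combining (3.2) with Proposition 2 and $j\le k+5$ gives $\Delta_n(W)\ge n^{-(1/2+7\gamma+o(1))k}$ with probability tending to one. Take $7\gamma<\varepsilon$. □

The sequential and Poisson bootstraps have a random size $N=\sum_iW_i$ and are normalized by $\sqrt N$. We next show that this freedom gives no improvement. For such weights put
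$$S=N^{-1/2}\sum_iW_i(X_i-\bar X_n),\qquad T_\lambda=S+\lambda S^2/\sqrt N.$$
Thus $T_\lambda$ is $\sqrt N$ times the function $y+\lambda y^2$ of the centered resample mean. Let $\Delta_n'$ be the largest, over $\lambda=0,1,2,3$, of the Kolmogorov distances between the conditional law of $T_\lambda$ and its counterpart under $M$.

**THEOREM 3.2.** *Assume* (L) *and $m/n\to p$. Let $W$ be a vector of nonnegative integers, independent of the data, with exactly $m$ positive entries and arbitrary sum $N$. Then, with probability tending to one,*
$$P(N\ne n)\le n^{12}\Delta_n'+\exp(-n^{1/30}).\tag{3.3}$$
*Consequently Theorem* 3.1(b) *holds for such weights with $\Delta_n'$ in place of $\Delta_n(W)$.*

PROOF. Take $R=n^{1/20}$ and $\tau=e^{-R/3}$. With probability tending to one, $\max_i|X_i|\le R^{1/2}$. Hoeffding's inequality then gives $P^*(|S_M|>R)\le\tau$, so that $P^*(|S|>R)\le2\Delta_n'+\tau$.

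On $\{|S|\le R\}$ we have $|T_\lambda|\le4R^2$. Truncating at $\pm4R^2$ and integrating by parts shows that, for $j\le4$ and $\lambda=0,1,2,3$, the quantity $E^*(T_\lambda^j;|S|\le R)$ differs from its counterpart under $M$ by at most $CR^8(\Delta_n'+\tau)$. For $j=2,3$ this quantity is a polynomial in $\lambda$ of degree at most three, so the same bound holds for its coefficients.

The coefficient of $\lambda^2$ for $j=2$, the coefficient of $\lambda$ for $j=3$, and the value at $\lambda=0$ for $j=4$ give the truncated expectations of $S^4/N$, $3S^4/\sqrt N$ and $S^4$. Since $N=n$ under $M$, it follows that
$$E^*\big(S^4(N^{-1/2}-n^{-1/2})^2;\,|S|\le R\big)\le CR^8(\Delta_n'+\tau).\tag{3.4}$$

Some $W_i$ is zero, and the corresponding $X_i$ has coefficient $-\sqrt N/n$ in $S$. Hence $P(|S|\le n^{-2}\mid W)\le2K/n$. By Markov's inequality, with probability tending to one,
$$P^*(N\ne n,\ |S|\le n^{-2})\le\tfrac12P(N\ne n).$$
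If $N\ne n$ and $|S|>n^{-2}$, the integrand in (3.4) is at least $n^{-11}/9$. This proves (3.3).

For those $n$ with $P(N=n)<\frac12$, the last assertion is immediate from (3.3). For the others, conditioning on $N=n$ gives an $m$-scheme $W'$ with $\Delta_n(W')\le\Delta_n'+P(N\ne n)$. Apply Theorem 3.1(b) to $W'$; the factor $n^{12}$ is absorbed because $\ell_n\to\infty$. □

For the sequential and Poisson bootstraps $P(N=n)\to0$. By (3.3), $\Delta_n'$ is therefore bounded below by a power of $n$ for both.

## 4. Other proportions and higher breakdown points.

We return to resamples of size $n$. Say that a class of sequences of schemes has *best exponent* $a$ if both of the following hold.

(i) Some member satisfies $E\Delta_n(W;A)=O(n^{-a+\varepsilon})$ for every $\varepsilon>0$ and every $(F,A)$ satisfying (U).

(ii) There is a finite family $\mathcal F$ of bounded densities on $[-1,1]$ such that, for every member and every $\varepsilon>0$, we have $\max_{F\in\mathcal F}E_F\Delta_n(W)\ge n^{-a-\varepsilon}$ for all large $n$.

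Let $p_0=0$ and $p_k=\sum_{j=1}^k(-1)^{j-1}/j!$. The numbers $p_1,p_2,\ldots=1,\frac12,\frac23,\frac58,\frac{19}{30},\dots$ alternate around $p$.

**THEOREM 4.1.** *Suppose $m/n\to\theta$, where $\theta$ lies strictly between $p_{k-1}$ and $p_{k+1}$ for some $k\ge1$. Then the class of $m$-schemes has best exponent $(k-1)/2$.*

Thus the best exponent is $\frac12$ on $(\frac23,1)$, is $1$ on $(\frac12,\frac58)$, and is $\frac32$ on $(\frac{19}{30},\frac23)$. For the rounded proportion $0.632$ it is $3$.

Next let $\beta_0=\frac12$ and
$$\beta_r=\frac14-\frac12\sum_{j=3}^{2r}(-1)^{j-1}\frac{j-2}{j!},\qquad r\ge1.$$
The numbers $\beta_1,\beta_2,\ldots=\frac14,\frac5{24},\frac{143}{720},\dots$ decrease to $\beta_\infty$.

**THEOREM 4.2.** *Consider all sequences of schemes with $\operatorname{bp}(W)\ge\beta$ for large $n$.*

(a) *If $\beta<\beta_\infty$, some member is within $O(e^{-cn})$ of $M$ in total variation.*

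(b) *If $\beta_{r+1}<\beta<\beta_r$ for some $r\ge0$, the best exponent is $\max(r,\frac12)$. It is attained by schemes with a fixed number of distinct observations.*

We do not treat the threshold values $\theta=p_k$ and $\beta=\beta_r$, $r\le\infty$.

The proofs use two further propositions, also proved in the Appendix. Let $\rho_j$ be the law of the number of fixed points of a uniform permutation of $j$ letters. Its binomial moment of order $l$ is $1/l!$ for $l\le j$ and zero for $l>j$, and its mass at $0$ is $1-p_j$. Let $\mathcal M_k$ be the convex set of probability vectors $(\nu_j)_{j\ge0}$ with all entries positive, with $\nu_j=q_j$ for all but finitely many $j$, and with $\sum_j\nu_j\binom jl=1/l!$ for $l\le k$.

**PROPOSITION 4.** *Let $k\ge2$. The laws $\rho_{k-1}$ and $\rho_k$ belong to the total variation closure of $\mathcal M_k$. If $\nu\in\mathcal M_k$ and $m/n\to1-\nu_0$, there are $m$-schemes that satisfy* (i) *with $a=(k-1)/2$ and for which $n_j(W)/n\to\nu_j$, $j=0,1$, uniformly over all outcomes.*

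**PROPOSITION 5.** *For each $k\ge1$ there is a finite family $\mathcal F$ of bounded densities on $[-1,1]$ with the following property. Suppose that $\max_{\mathcal F}E_F\Delta_n(W)\le n^{-(k-1)/2-\varepsilon}$ along a subsequence, for some $\varepsilon>0$. If $\gamma$ is small enough, then along that subsequence*
$$P(\mathcal G)\to1,\qquad\tilde E\,\frac1n\sum_i\binom{W_i}{j}\to\frac1{j!}\quad(j\le k+1).$$
*If $k\ge3$, then also $n_0(W)/n\ge\frac13-o_p(1)$.*

For a weight vector $w$, put
$$B_l(w)=\frac1n\sum_i\sum_{j=0}^l(-1)^j\binom{w_i}j=\frac{(-1)^l}n\sum_i\binom{w_i-1}{l},$$
where the binomial coefficients are read as polynomials. Bonferroni's inequalities [Feller (1968), Chapter IV] give
$$B_l(w)\le n_0(w)/n\quad(l\text{ odd}),\qquad B_l(w)\ge n_0(w)/n\quad(l\text{ even}).\tag{4.1}$$
For the occurrence of at least two events they give $1_{\{v\ge2\}}\ge\sum_{j=2}^{2r-1}(-1)^j(j-1)\binom vj$. Summing over $0\le v<u$ yields
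$$(u-2)_+\ge\sum_{j=3}^{2r}(-1)^{j-1}(j-2)\binom uj\tag{4.2}$$
for integers $u\ge0$, with equality when $u\le2r$.

PROOF OF THEOREM 4.1. Property (i) is trivial for $k=1$. For $k\ge2$, note that $\theta$ lies strictly between $p_{k-1}$ and $p_k$. By Proposition 4 and convexity, some $\nu\in\mathcal M_k$ has $\nu_0=1-\theta$, and (i) follows.

Suppose (ii) fails for the family in Proposition 5. Then $\tilde EB_l(W)\to1-p_l$ along a subsequence, for $l=k,k+1$. By (4.1), $\theta$ belongs to the closed interval with endpoints $p_k$ and $p_{k+1}$. This contradicts the hypothesis. □

PROOF OF THEOREM 4.2. For (a), condition $M$ on $|n_j(M)/n-q_j|\le\eta$ for $j=0,1$. The excluded event has probability $O(e^{-cn})$. Since $2q_0+q_1-1=\frac12-2\beta_\infty$, (2.4) with $u=2$ and (2.5) give $\operatorname{bp}\ge\beta$ for small $\eta$.

For (b), we first prove (i). If $r=0$, take $k=2$ and $\nu\in\mathcal M_2$ close to $\rho_1$, the point mass at $1$, so that $\nu_0<\frac12-\beta$. If $r\ge1$, take $k=2r+1$ and $\nu\in\mathcal M_k$ close to $\rho_{2r}$. By the case of equality in (4.2), $(u-2)_+$ has mean $\frac12-2\beta_r$ under $\rho_{2r}$. We can therefore arrange that $2\nu_0+\nu_1-1<\frac12-2\beta$. In both cases use the schemes of Proposition 4 with $m=\lfloor n(1-\nu_0)\rfloor$. They have $\operatorname{bp}\ge\beta$ by (2.4) and (2.5).

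For (ii), suppose $\operatorname{bp}(W)\ge\beta$ and put $h=\lceil\beta n\rceil-1$. Almost surely the $h$ largest weights sum to less than $n/2$. Since $\beta>\frac16$, the minimizer in (2.4) is $1$ or $2$ for large $n$. Thus almost surely
$$\frac{n_0(W)}n<\frac12-\beta+\frac1n\qquad\text{or}\qquad\frac1n\sum_i(W_i-2)_+<\frac12-2\beta+\frac2n.\tag{4.3}$$
Suppose (ii) fails, and apply Proposition 5 with the same $k$ as above.

If $r=0$, then $\beta>\frac14$ and the second alternative is impossible for large $n$. The first contradicts $\tilde E\,n_0(W)/n\ge\tilde EB_3(W)\to\frac13$.

If $r\ge1$, the first alternative has probability tending to zero, since $\frac12-\beta<\frac13$. The average in the second alternative is at most one, so its $\tilde E$-expectation has upper limit at most $\frac12-2\beta$. By (4.2) with $r+1$ in place of $r$, its lower limit is at least $\frac12-2\beta_{r+1}$. This contradicts $\beta>\beta_{r+1}$. □

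## APPENDIX

We begin with two lemmas for Proposition 1. The first is a variant of Lemma 2 of Babu and Singh (1984) that survives the deletion of observations.

**LEMMA 1.** *Assume* (U). *For a suitable $\eta>0$, let $\mathcal D_n$ be the event that $\max_i\|X_i\|\le R$, $\|\bar X_n-\mu\|\le n^{-1/4}$ and*
$$\frac1{n^2}\sum_{a,b\in I}\sin^2\frac{u'(X_a-X_b)}2\ge\eta\min(\|u\|^2,1)\tag{A.1}$$
*for all $\|u\|\le e^{\sqrt n}$ and all $I\subset\{1,\dots,n\}$ with $|I|\ge(1-\eta)n$. Then $P(\mathcal D_n^c)$ tends to zero faster than every power of $n$.*

PROOF. The first two requirements follow from Markov's inequality with high moments. Let $\chi$ and $\chi_n$ be the population and empirical characteristic functions. Cramér's condition implies that $F$ is not supported on a hyperplane, and that $\sup_{\|u\|\ge u_0}|\chi(u)|<1$ for every $u_0>0$. Choose $L\ge1$ such that
$$E\big[(X_1-X_2)(X_1-X_2)';\ \|X_1-X_2\|\le L\big]$$
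is positive definite.

For $\|u\|\le1/L$, bound each summand in (A.1) below by $\pi^{-2}(u'(X_a-X_b))^21_{\{\|X_a-X_b\|\le L\}}$. By the bounded differences inequality applied to the matrix entries, the average of these bounds over all pairs is at least $c\|u\|^2$ for all such $u$, except with probability $O(e^{-cn})$. Restricting to $I$ deletes at most $2\eta n^2$ pairs and loses at most $2\eta L^2\|u\|^2$.

For $1/L\le\|u\|\le e^{\sqrt n}$, the average of the summands over all pairs is $(1-|\chi_n(u)|^2)/2$. Apply Hoeffding's inequality on a net of mesh $n^{-1}$, which has $\exp(O(\sqrt n))$ points. When $\max_i\|X_i\|\le R$, the function $\chi_n$ is Lipschitz with constant $R$. Hence, outside a further event of probability $O(e^{-cn})$, the average is at least $c$ throughout this range. Restricting to $I$ loses at most $2\eta$. Now take $\eta$ small. □

**LEMMA 2.** *Suppose $\mathcal D_n$ holds and $n$ is large. Let $J$ be a set of at least $n-n^{3/4}$ indices. Assign to $J$, in uniformly random order, a list of $|J|$ weights that contains at least $c_0n$ zeros and $c_0n$ ones. Then the conditional characteristic function of $n^{-1/2}\sum_{i\in J}w_iX_i$ is bounded in modulus by*
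$$\psi(t)=\begin{cases}\exp(-c\min(\|t\|^2,n)),&\|t\|\le e^{\sqrt n},\\1,&\text{otherwise.}\end{cases}$$

PROOF. Form $h=\lfloor\min(c_0,\eta/4)n\rfloor$ disjoint pairs, each consisting of a zero and a one. Let $(a_l,b_l)$ be the positions of the $l$th pair, and put $u=t/\sqrt n$. Condition on the sets $\{a_l,b_l\}$ and on the positions of all other weights. The orders within the pairs are then independent and uniform. So the modulus is at most
$$E^*\prod_{l=1}^h\big|\cos(u'(X_{a_l}-X_{b_l})/2)\big|.$$
Given the earlier pairs, $(a_l,b_l)$ is a uniform ordered pair of distinct elements from a set of at least $(1-\eta)n$ indices. By (A.1) and $|\cos y|\le1-\frac12\sin^2y$, the $l$th factor has conditional mean at most $1-\frac\eta2\min(\|u\|^2,1)$. Multiplying these bounds proves the lemma. □

PROOF OF PROPOSITION 1. Fix data in $\mathcal D_n$. Let $Z$ be an independent standard normal vector and put $\sigma=\exp(-n^{1/4})$. We first note that
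$$\int\|t\|^l\psi(t)e^{-\sigma^2\|t\|^2/2}\,dt\le C^{l+1}l!,\qquad0\le l\le1+\log n.\tag{A.2}$$
On $\|t\|\le\sqrt n$ this is a Gaussian moment bound. The range $\sqrt n<\|t\|\le e^{\sqrt n}$ contributes at most $C\exp(-cn+(l+d)\sqrt n)$. Beyond that range $\sigma^2\|t\|^2\ge\|t\|$, so the integrand is at most $\|t\|^{-d-1}$.

For a weight vector $w$, let $f_w$ be the density of $S_W+\sigma Z$ when $W$ is a uniform permutation of $w$. By Lemma 2, (A.2) and Fourier inversion, $f_w\le C$ for every profile that occurs.

Suppose $w$ and $w'$ differ by one trade. Condition on the set $I$ of the $2^k\le n^{3/4}$ positions that receive the traded block. The arrangements inside and outside $I$ are independent. The outside weights are the same for $w$ and $w'$, and Lemma 2 applies to them.

Inside $I$, consider $U=n^{-1/2}\sum_{i\in I}w_it'X_i$, with the block in random order. Its $j$th moment is a symmetric polynomial of degree at most $j$ in the entries of the block. It is therefore determined by their first $j$ power sums, and the two blocks give the same moments up to order $k$. Also $|U|\le\Lambda\|t\|$, where $\Lambda=(s+k+1)2^kRn^{-1/2}$. By Taylor's formula, the characteristic functions of $S_W$ for $w$ and $w'$ differ by at most
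$$2(\Lambda\|t\|)^{k+1}\psi(t)/(k+1)!.$$
Now (A.2) gives $\sup|f_w-f_{w'}|\le(C\Lambda)^{k+1}$.

Let $M^\circ$ denote $M$ conditioned on $\mathcal E$. Given its profile, $M^\circ$ is uniformly permuted. Put $Y=S_{M^\circ}+\sigma Z$ and $Y'=S_W+\sigma Z$. Summing over the trades and averaging over the initial profile, we find that the densities of $Y$ and $Y'$ differ by at most $T(C\Lambda)^{k+1}$. Let $\mathbb B$ be the ball of radius $R^2$ about the origin. The probabilities that $Y$ and $Y'$ give to any Borel subset of $\mathbb B$ differ by at most
$$\omega=TR^{2d}(C\Lambda)^{k+1}.$$
Hoeffding's inequality for $S_M$ and $P(\mathcal E)\ge\frac12$ give $P^*(Y\notin\mathbb B)\le Ce^{-cR^2}$. Hence $P^*(Y'\notin\mathbb B)\le\omega+Ce^{-cR^2}$.

It remains to remove the smoothing. Put $g(y)=\sqrt nA(\bar X_n+n^{-1/2}y,\bar X_n)$. On the ball of radius $2R^2$, the gradient of $g$ converges uniformly to a fixed nonzero vector. So $g$ is Lipschitz there, and one partial derivative is bounded away from zero with constant sign. Outside an event of probability $e^{-n}$ we have $\|Z\|\le n$. Then, whenever $Y$ or $Y'$ is in $\mathbb B$, deleting $\sigma Z$ from it changes $g$ by at most $\zeta=Cn\sigma$. Since $Y$ has density at most $C$, integration along the coordinate just mentioned gives
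$$P^*(Y\in\mathbb B,\ |g(Y)-x|\le\zeta)\le CR^{2d}\zeta=o(e^{-R}).$$
Consequently, uniformly in $x$,
$$\begin{aligned}P^*(g(S_W)\le x)&\le P^*(Y\in\mathbb B,\ g(Y)\le x+\zeta)+2\omega+o(e^{-R})\\&\le P^*(g(S_{M^\circ})\le x)+2\omega+o(e^{-R}).\end{aligned}$$
The reverse inequality follows in the same way. Replacing $M^\circ$ by $M$ costs at most $P(\mathcal E^c)\le\exp(-\frac13\log^2n)$. □

PROOF OF PROPOSITION 2. Let $\tau=e^{-R/3}$ and $\mathcal H=\{\max_i|X_i|\le R^{1/2}\}$. Then $P(\mathcal H)\to1$, and on $\mathcal H$ both $|S_W|$ and $|S_M|$ are at most $n$. We claim that, with probability tending to one,
$$P^*(|S_M|>R)\le\tau,\qquad P^*(\mathcal G,\,|S_W|>R^3)\le\tau,\qquad P^*(\mathcal G^c,\,|S_W|\le R)\le\tfrac12P(\mathcal G^c).\tag{A.3}$$

The first inequality holds on $\mathcal H$ by Hoeffding's inequality. For the second, condition on $\mathcal H$ and on a value of $W$ in $\mathcal G$. The $X_i$ are then i.i.d. and bounded, and $S_W$ has mean zero because $\sum_i(W_i-1)=0$. Hoeffding's inequality bounds the probability of $|S_W|>R^3$ by $2e^{-R/2}$. Markov's inequality over the data gives the claim.

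For the third, we use Theorem 1.2 of Rudelson and Vershynin (2015): if independent variables $X_i$ have densities bounded by $K$ and $\sum a_i^2=1$, then $\sum a_iX_i$ has density bounded by $\sqrt2K$. On $\mathcal G^c$ this gives $P(|S_W|\le R\mid W)\le3K/R$, and Markov's inequality again applies.

From (A.3),
$$P(\mathcal G^c)\le2P^*(|S_W|>R)\le4\Delta_n(W)+2\tau.$$
Let $\phi(x)=\{\max(-R^3,\min(x,R^3))\}^j$. Its total variation is at most $2R^{3j}$, so
$$|E^*\phi(S_W)-E^*\phi(S_M)|\le2R^{3j}\Delta_n(W).$$
Inserting $1_{\mathcal G}$ in the first expectation costs at most $R^{3j}P(\mathcal G^c)$. Removing the two truncations costs at most $2n^j\tau$. The total is at most $6R^{3j}\Delta_n(W)+4n^j\tau$, and $4n^j\tau\le e^{-R/4}$ for large $n$.

If $F$ has bounded support, $\mathcal H$ holds almost surely for large $n$, and the estimates above give (A.3) with $P$ in place of $P^*$. The unconditional laws of $S_W$ and $S_M$ are at Kolmogorov distance at most $E\Delta_n(W)$. The same calculation gives the second assertion. □

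PROOF OF PROPOSITION 3. Suppose that $|D_\alpha|\le n^{-2}$ for all the multi-indices in question. Put
$$V(w)=n^{-1/2}\Big(\sum_i\binom{w_i}2-\frac{n-1}2\Big),$$
so that $EV(M)=0$. Let $Q$ be one of the three nonnegative polynomials $1$, $(1+V)^2$ and $(1-V)^2$.

In the variables $w_i-1$, the absolute values of the coefficients sum to at most $1$ for $B_l$, and to at most $3n$ for $Q$. Each monomial of $Q$, $QB_k$ and $QB_{k+1}$ has degree at most $k+5$ and involves at most three variables. For each of these polynomials, the $\tilde E$-expectation at $W$ and the expectation at $M$ therefore differ by at most $3/n$.

Apply (4.1) to both $W$ and $M$, multiply by $Q$, and use $n_0(W)=n-m$. With $\xi=n_0(M)/n-(1-m/n)$, we obtain
$$|E\,Q(M)\xi|\le E\,Q(M)\binom{M_1}{k+1}+\frac6n.\tag{A.4}$$

The variable $\binom{M_1}{k+1}$ counts the sets of $k+1$ draws that all select the first observation. So the expectation on the right is $\binom n{k+1}n^{-k-1}$ times the conditional mean of $Q(M)$, given that the first $k+1$ draws do so. Under this condition,
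$$\sum_i\binom{M_i}2=\binom{k+1}2+(k+1)M_1'+\sum_i\binom{M_i'}2,$$
where $M'$ counts the remaining draws. The last sum counts coincident pairs of draws. The indicators of these coincidences are pairwise independent, so the sum has mean $(n-1)/2+O(k)$ and variance at most $n/2$. As $k\le\log n$, the conditional mean of $V^2$ is at most $1$ for large $n$, and that of $Q$ is at most $4$. Hence the right side of (A.4) is at most $4/(k+1)!+6/n$.

For $Q=1$, the left side of (A.4) is $|m/n-p|+O(1/n)$. The difference between the other two choices of $E\,Q(M)\xi$ is $4E\,V(M)\xi$. Conditioning on the coincidence of two given draws yields
$$\operatorname{Cov}\Big(\sum_i\binom{M_i}2,\ n_0(M)\Big)=\frac{n-1}2\Big\{n\Big(1-\frac1n\Big)^{n-1}-n\Big(1-\frac1n\Big)^n\Big\}\sim\frac n{2e}.$$
Thus $E\,V(M)\xi\sim1/(2e\sqrt n)$. Altogether, $\delta_n\le C/(k+1)!+C/n$ with an absolute constant $C$. Since $\delta_n\ge n^{-1/2}$, this contradicts the hypothesis when $C_0>2C$ and $n$ is large. □

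PROOF OF PROPOSITION 4. Let $\rho$ be $\rho_{k-1}$ or $\rho_k$, and fix $0<t<1$. For a large integer $L$, let $\nu$ equal $(1-t)\rho+tq$ on $\{0,\dots,L\}$ and equal $q$ beyond $L$. As $L\to\infty$, its binomial moments of orders $l\le k$ tend to $1/l!$, except that for $\rho=\rho_{k-1}$ the $k$th falls short by $(1-t)/k!$. In that case add mass $(1-t)/\{k!\binom Lk\}$ at $L$. This repairs the $k$th moment and changes the lower ones by $O(1/L)$.

The remaining errors, including that in the total mass, are $o(1)$. They can be removed by changing $\nu_0,\dots,\nu_k$ by $o(1)$, since the linear system is triangular. These entries are at least $tq_j$, so they stay positive. Letting $L\to\infty$ and then $t\to0$ proves the first assertion.

Now let $\nu\in\mathcal M_k$. The polynomial $\sum_j(\nu_j-q_j)z^j$ has a zero of order at least $k+1$ at $z=1$. Write it as $(1-z)^{k+1}\sum_{s\le s_0}a_sz^s$, so that $a_0=\nu_0-q_0$. Draw $M$ conditionally on $\mathcal E$, and put $t_0=n-m-n_0(M)$ and $t_s=\lfloor na_s\rfloor$ for $s\ge1$. Then $t_s/n\to a_s$ uniformly.

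Make $|t_s|$ trades of order $k$ at level $s$, with the sign of $t_s$. Interleave them so that, as $u$ runs from $0$ to $1$, the number made at level $s$ is $u|t_s|+O(1)$. Only the counts $n_j$ with $j\le s_0+k+1$ change, and they equal $n\{(1-u)q_j+u\nu_j\}+o(n)$. They therefore stay above a positive multiple of $n$. The final profile has $n-m$ zeros. After a uniform permutation, Proposition 1 with $T=O(n)$ gives
$$E\Delta_n(W;A)=O\big(n^{-(k-1)/2+\gamma(2d+k+1)}\big),$$
where $\gamma$ is arbitrarily small. □

PROOF OF PROPOSITION 5. Put $J=\max(k+1,6)$. Perturb the uniform density on $[-1,1]$ by small linear combinations of the Legendre polynomials of degrees $1,\dots,J$. The first $J$ moments, and hence the cumulants $\kappa_1,\dots,\kappa_J$, then fill an open set. Choose $\mathcal F$ so that $(\kappa_2,\dots,\kappa_J)$ runs through a product grid with $J+1$ values in each coordinate. The coefficients of a polynomial of degree at most $J$ are bounded by a constant times its maximum modulus on this grid.

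Let $U_l(w)=n^{-1}\sum_i(w_i-1)^l$. Given $W$, the $l$th cumulant of $S_W$ is $\kappa_ln^{1-l/2}U_l(W)$, and $U_1=0$. Hence, for $j\le J$, $E\Pi_j$ is a polynomial in $\kappa_2,\dots,\kappa_J$ whose coefficients do not depend on $F$. If $3\gamma J<\varepsilon$, Proposition 2 shows that all these coefficients are $o(n^{-(k-1)/2})$ along the subsequence.

The case $j=0$ gives $P(\mathcal G)\to1$. For $j\ge2$, the coefficient of $\kappa_j$ in $E\Pi_j$ is
$$n^{1-j/2}\{\tilde EU_j(W)-EU_j(M)\}.$$
So the expression in braces tends to zero for $j\le k+1$. As $E\binom{M_1}j\to1/j!$, the binomial moments converge as asserted.

The coefficients of $\kappa_2^2$ in $E\Pi_4$ and of $\kappa_3^2$ in $E\Pi_6$ are
$$3\{\tilde EU_2^2(W)-EU_2^2(M)\}\qquad\text{and}\qquad10n^{-1}\{\tilde EU_3^2(W)-EU_3^2(M)\}.$$
If $k\ge3$, both expressions in braces tend to zero. Since $U_2(M)$ and $U_3(M)$ tend to $1$ in mean square, $U_2(W)$ and $U_3(W)$ tend to $1$ in probability. Finally, (4.1) gives
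$$n_0(W)/n\ge B_3(W)=\{3U_2(W)-U_3(W)\}/6,$$
and the right side tends to $\frac13$ in probability. □

## REFERENCES

AAMAND, A. and THORUP, M. (2018). Non-empty bins with simple tabulation hashing. arXiv:1810.13187.

BABU, G. J., PATHAK, P. K. and RAO, C. R. (1999). Second-order correctness of the Poisson bootstrap. *Ann. Statist.* **27** 1666–1683.

BABU, G. J. and SINGH, K. (1983). Inference on means using the bootstrap. *Ann. Statist.* **11** 999–1003.

BABU, G. J. and SINGH, K. (1984). On one term Edgeworth correction by Efron's bootstrap. *Sankhyā Ser. A* **46** 219–232.

BARBE, P. and BERTAIL, P. (1995). *The Weighted Bootstrap.* Springer, New York.

BORWEIN, P. and INGALLS, C. (1994). The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.* **40** 3–27.

BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Izv. Akad. Nauk SSSR Ser. Mat.* **37** 344–355.

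CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

FELLER, W. (1968). *An Introduction to Probability Theory and Its Applications* **1**, 3rd ed. Wiley, New York.

GHOSH, M., PARR, W. C., SINGH, K. and BABU, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

HALL, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

HALL, P. and MAMMEN, E. (1994). On general resampling algorithms and their performance in distribution estimation. *Ann. Statist.* **22** 2011–2030.

JIMÉNEZ-GAMERO, M. D., MUÑOZ-GARCÍA, J. and PINO-MEJÍAS, R. (2004). Reduced bootstrap for the median. *Statist. Sinica* **14** 1179–1198.

PENG, C. (2025). Sequential bootstrap for out-of-bag error estimation: a 100-seed replication study and variance-structure analysis. arXiv:2511.18065.

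RAO, C. R., PATHAK, P. K. and KOLTCHINSKII, V. I. (1997). Bootstrap by sequential resampling. *J. Statist. Plann. Inference* **64** 257–281.

RASKHODNIKOVA, S., RON, D., SHPILKA, A. and SMITH, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* **39** 813–842.

RUDELSON, M. and VERSHYNIN, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

SHOEMAKER, O. J. and PATHAK, P. K. (2001). The sequential bootstrap: a comparison with regular bootstrap. *Comm. Statist. Theory Methods* **30** 1661–1674.

SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

SINGH, K. (1998). Breakdown theory for bootstrap quantiles. *Ann. Statist.* **26** 1719–1732.

VAN ZWET, W. R. (1982). On the Edgeworth expansion for the simple linear rank statistic. In *Nonparametric Statistical Inference. Colloq. Math. Soc. János Bolyai* **32** 889–909. North-Holland, Amsterdam.

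WU, Y. and YANG, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
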